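\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\step}[1]{\medskip\noindent\textit{Step #1}}
\newcommand{\done}{\hfill$\Box$\medskip}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\osc}{\mathrm{osc}}

\title{The CUSUM process of all autocovariances of a strong mixing sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Azizzadeh and Rezakhah (2012) obtained the limit of the CUSUM process of a fixed number of sample autocovariances of a stationary strong mixing sequence. We prove a limit theorem for all lags at once, under weaker assumptions. The sequential integrated periodogram is asymptotically Gaussian, uniformly in time and over all weight functions in a ball of $p$-variation, $p<2$. The only requirement is the Doukhan--Massart--Rio condition for the squared observations. Neither stationarity nor any condition on cumulants is needed. The range of $p$ is optimal, and so is the condition for polynomial mixing rates. We deduce a CUSUM test which has the correct asymptotic level and is consistent against a change at any lag.
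\end{abstract}

\noindent MSC: Primary 60F17, 62M10; Secondary 62M15, 62G10.\\
Key words and phrases: change point, strong mixing, integrated periodogram, functional central limit theorem, $p$-variation, CUSUM test.

\section{Introduction}

Cumulative sums have been used to detect change points since Page (1954). They were adapted to changes of variance by Incl\'an and Tiao (1994), and to changes in the covariances of a linear process by Berkes et al.\ (2009). For nonlinear series a natural assumption is the decay of Rosenblatt's coefficients
\begin{equation}\label{alpha}
\alpha_X(k)=\sup_j\sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma\{X_i;i\le j\},\ B\in\sigma\{X_i;i\ge j+k\}\big\}.
\end{equation}
Azizzadeh and Rezakhah (2012, Theorem 1) consider a stationary sequence with
\begin{equation}\label{old}
\sup_iE|X_i|^{4+2\delta}<\infty,\qquad\sum_k\alpha_X(k)^{\delta/(2+\delta)}<\infty\qquad\text{for some }\delta>0.
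\end{equation}
They show that the squared norm of the standardized CUSUM process of the autocovariances at lags $0,\dots,L$ converges to a sum of $L+1$ squared Brownian bridges. The number $L$ is fixed, so a change at a higher lag is not seen. Their feasible test also needs more than eight moments.

For fixed $L$ it is known how to relax \eqref{old}. The functional central limit theorem of Herrndorf (1985) can be replaced by that of Doukhan et al.\ (1994), whose condition on mixing rate and tails is sharp. See also Dedecker and Rio (2000) and, for nonstationary sequences, Merlev\`ede and Peligrad (2020). Dedecker et al.\ (2026) treat sequential empirical processes of strong mixing data. These results concern functions of a bounded number of consecutive observations.

Using all lags leads to the integrated periodogram, whose study goes back to Grenander and Rosenblatt (1953). Change point tests based on it are due to Picard (1985) for Gaussian processes and to Giraitis and Leipus (1992) for linear processes. Limit theorems uniform in the frequency, or over classes of weights, were proved by Brillinger (1969) and Dahlhaus (1985, 1988) under conditions on cumulants of high order. Mikosch and Norvai\v{s}a (1997) treat linear processes, and Dahlhaus and Polonik (2009) treat locally stationary linear processes with moments of all orders. The closest result for strong mixing that we know is Corollary 1 of Bardet et al.\ (2008). It uses the condition of Doukhan et al., with a slightly weaker coefficient, and also assumes stationarity and summable fourth cumulants. It has no time parameter. Its weights form a Sobolev ball of order greater than $1/2$, which excludes the indicators that give the spectral distribution function.

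In this article we show that the condition of Doukhan et al.\ is sufficient by itself. Our limit theorem holds for nonstationary triangular arrays. It is uniform in time and over balls of $p$-variation, $p<2$, which up to scaling contain both the indicators and the Sobolev balls. The condition is weaker than \eqref{old}, and it allows nonsummable fourth cumulants. The range $p<2$ is the one found by Dudley (1992) for the empirical process of independent observations.

The proof has three main parts. Since the periodogram is nonnegative, Esseen's smoothing argument disposes of the lags much larger than $\sqrt n$. A variance inequality for Toeplitz quadratic forms is then obtained by summing fourth cumulants over dyadic boxes before taking absolute values; for inequalities based on bounds for individual covariances see Yaskov (2015). Finally, the adaptive truncation of Ossiander (1987) is combined with a maximal inequality whose mixing term is free of the dimension. The last two parts rest on the covariance inequality in Hilbert space, which originates with Dehling and Philipp (1982).

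Section 2 contains the limit theorem, its proof and the test. Section 3 shows that the conditions are optimal, and Section 4 concludes.

\section{Main results}

Let $X_i=X_{n,i}$, $1\le i\le n$, be a triangular array of real random variables with mean zero. A single sequence is a special case. Write $Q_\xi(u)=\inf\{x\ge0:P(|\xi|>x)\le u\}$.

\medskip\noindent\textbf{Condition (A).} There are a sequence $1=\alpha(0)\ge\alpha(1)\ge\cdots\ge0$ and a nonincreasing function $Q$ on $(0,1)$, both free of $n$, such that the coefficients \eqref{alpha} of each row are at most $\alpha(k)$, $Q_{X_{n,i}}\le Q$ for all $n$ and $i$, and
\begin{equation}\label{A}
\sum_{k\ge0}\Lambda(k)<\infty,\qquad\text{where}\quad\Lambda(k)=\int_0^{\alpha(k)}Q^4(u)\,du.
\end{equation}

Under \eqref{old} we can take $Q(u)$ proportional to $u^{-1/(4+2\delta)}$. Then $\Lambda(k)$ is proportional to $\alpha(k)^{\delta/(2+\delta)}$, so (A) holds. For bounded variables (A) requires only $\sum\alpha(k)<\infty$. For identically distributed variables it requires $EX_1^4<\infty$ under $m$-dependence, and $EX_1^4\log(1+|X_1|)<\infty$ under geometric mixing.

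For $h\ge0$ let $\hat\gamma_k(h)=\hat\gamma_k(-h)=k^{-1}\sum_{i=1}^{k-h}X_iX_{i+h}$, which is zero if $h\ge k$. For a bounded measurable function $\phi$ on $[0,1]$ let $\hat\phi(h)=\int_0^1\phi(x)\cos(2\pi hx)\,dx$. For $0\le t\le1$ put
\begin{equation}\label{Z}
W_{n,h}(t)=\frac{[nt]}{\sqrt n}\big(\hat\gamma_{[nt]}(h)-E\hat\gamma_{[nt]}(h)\big),\qquad
Z_n(t,\phi)=\sum_{h\in\Z}\hat\phi(h)W_{n,|h|}(t).
\end{equation}
The weight $\phi(x)=\cos(2\pi hx)$ gives $Z_n(t,\phi)=W_{n,h}(t)$. The weight $1_{[0,\lambda]}$ gives the spectral distribution function. Let $\V_p$ be the set of functions $\phi:[0,1]\to[-1,1]$ with $\sum_l|\phi(x_l)-\phi(x_{l-1})|^p\le1$ for all $x_0<x_1<\cdots<x_m$. We write $\Rightarrow$ for convergence in distribution, always with respect to the supremum norm.

\begin{theorem}
Assume (A), and let $1\le p<2$.
\begin{itemize}
\item[(a)] Every subsequence has a further subsequence along which
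\[
Z_n\Rightarrow Z\quad\text{in }\ell^\infty([0,1]\times\V_p),
\]
where $Z$ is a tight centered Gaussian process which is continuous in $t$ and has independent increments in $t$.
\item[(b)] The whole sequence converges if and only if the limits
\[
c_{hl}(t)=\lim_{n\to\infty}\cov(W_{n,h}(t),W_{n,l}(t))
\]
exist for all $h,l\ge0$ and all $t$. In that case $Z$ is the uniform limit in probability of
\begin{equation}\label{Zm}
Z^m(t,\phi)=\sum_{|h|<m}\Big(1-\frac{|h|}m\Big)\hat\phi(h)W_{|h|}(t)\qquad(m\to\infty),
\end{equation}
where the $W_h$ are continuous, centered and jointly Gaussian, with $EW_h(t)W_l(t')=c_{hl}(t\wedge t')$.
\item[(c)] For a covariance stationary sequence with autocovariances $\gamma(h)$, one may replace $E\hat\gamma_{[nt]}(h)$ by $\gamma(h)$ in \eqref{Z}. For a fourth order stationary sequence the limits in (b) exist, and $c_{hl}(t)=tc_{hl}$ with $c_{hl}=\lim n\,\cov(\hat\gamma_n(h),\hat\gamma_n(l))$.
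\end{itemize}
\end{theorem}

The proof uses eight lemmas. Condition (A) is assumed throughout, and $K$ denotes constants that depend only on $\alpha$, $Q$ and the exponents $p$ and $s$. The case $Q\equiv0$ is trivial. Otherwise $\Lambda(k)\ge\alpha(k)\int_0^1Q^4$ shows that $\sum\alpha(k)<\infty$, so we may assume $Q\ge1$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_s$ for the $\ell^s$ norm, and $\cov(U,V)=E\langle U,V\rangle-\langle EU,EV\rangle$.

\begin{lemma}[Merlev\`ede et al., 1997]\label{cov}
Let $U,V$ take values in a separable Hilbert space, and let the mixing coefficient between $\sigma\{U\}$ and $\sigma\{V\}$ be at most $\alpha$. Then, with an absolute constant $K$,
\[
|\cov(U,V)|\le K\int_0^\alpha Q_{|U|}(u)Q_{|V|}(u)\,du.
\]
\end{lemma}

In particular $|EX_iX_j|\le K\Lambda(|i-j|)$, so that $M=\sup_{n,i}\sum_j|EX_iX_j|$ is finite. We also use the following bound. If $y^4\le\lambda_0+\sum_i\lambda_iX_i^4$, with nonnegative weights whose sum is $\lambda$, then
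\begin{equation}\label{quant}
Ey^2\int_0^{\alpha(k)}Q_y^2\le\int_0^{\alpha(k)}Q_y^4\le\lambda\Lambda(k).
\end{equation}
The first inequality follows from $\alpha Ey^2\le\int_0^\alpha Q_y^2$ and the Cauchy--Schwarz inequality. The second holds because $\int_0^\alpha Q_\xi=\sup\{E|\xi|\chi:0\le\chi\le1,\ E\chi\le\alpha\}$ is subadditive in $\xi$.

For an interval of integers $D\subset[1,n]$ and $h\ge0$ let
\[
S_h(D)=\sum_{i:\ i,\,i+h\in D}(X_iX_{i+h}-EX_iX_{i+h}),
\]
and let $S_h^*(D)$ be the maximum of $|S_h(D')|$ over the subintervals $D'$ of $D$.

\begin{lemma}\label{ui}
The variables $S_h^*(D)^2/|D|$, over all $n$, $h$ and $D$, are uniformly integrable.
\end{lemma}

\pf{Lemma \ref{ui}} Let $Y_i=X_iX_{i+h}-EX_iX_{i+h}$ and $\mathcal M_i=\sigma\{X_u;u\le i+h\}$. We claim that, for $l=j-i\ge1$,
\begin{equation}\label{proj}
E|Y_iE(Y_j\mid\mathcal M_i)|\le K\Lambda(\lceil l/2\rceil).
\end{equation}
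The left side equals $E(UY_j)$ for some $\mathcal M_i$-measurable $U$ with $|U|=|Y_i|$. If $l\ge2h$, this is $\cov(U,Y_j)$, and the two variables are separated in time by $l-h\ge l/2$. If $l<2h$, it is
\[
\cov(UX_j,X_{j+h})-EU\,\cov(X_j,X_{j+h}),
\]
and both separations are at least $\min(l,h)\ge l/2$. Lemma \ref{cov} and \eqref{quant}, applied with $y=\max(1,|X_i|,|X_{i+h}|,|X_j|,|X_{j+h}|)$, give \eqref{proj}.

Take $m$ consecutive variables $Y_i$ and relabel them $1,\dots,m$. Let $S_i^+=\max(0,Y_1,\dots,Y_1+\dots+Y_i)$ and $\Gamma_i=\{S_i^+>\lambda\}$, where $\lambda\ge0$. Proposition 1 of Dedecker and Rio (2000), valid for any adapted, centered and square integrable sequence, gives
\[
E(S_m^+-\lambda)_+^2\le4\sum_iEY_i^21_{\Gamma_i}+8\sum_{i<j}E|Y_i1_{\Gamma_i}E(Y_j\mid\mathcal M_i)|.
\]
With $\lambda=0$ we get $E(S_m^+)^2\le Km$. With $\lambda=x\sqrt m$ we therefore have $P(\Gamma_i)\le K/x^2$. The $Y_i^2$ are uniformly integrable over $n,h,i$, so $\|Y_i1_{\Gamma_i}\|_2\le\varepsilon(x)$, where $\varepsilon(x)\to0$ as $x\to\infty$. By \eqref{proj} and the Cauchy--Schwarz inequality,
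\[
E(S_m^+/\sqrt m-x)_+^2\le K\sum_{l\ge0}\min\{\Lambda(\lceil l/2\rceil),\varepsilon(x)\},
\]
which tends to zero as $x\to\infty$. The same holds for $-Y_i$, and $S_h^*(D)$ is at most the sum of the two one-sided maxima. \done

The next lemma is the classical part of the theorem.

\begin{lemma}\label{fin}
If $h$ is fixed and $q=o(n)$, then $\max_{|D|\le q}|S_h(D)|=o_P(\sqrt n)$. Every subsequence has a further subsequence along which $(W_{n,h})_{h\le L}\Rightarrow(W_h)_{h\le L}$ for all $L$, with convergence of covariances. Each $(W_h)_{h\le L}$ is a continuous centered Gaussian process with independent increments.
\end{lemma}

\pf{Lemma \ref{fin}} For $q\le n$, choose at most $n/q+1$ intervals of length at most $2q$ such that each $D$ with $|D|\le q$ lies in one of them. Then
\[
P\Big(\max_{|D|\le q}|S_h(D)|>\varepsilon\sqrt n\Big)\le4\varepsilon^{-2}\sup_\xi E\,\xi1\{\xi>\varepsilon^2n/(2q)\},
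\]
where $\xi$ runs over the family in Lemma \ref{ui}. The bound tends to zero with $q/n$. This proves the first statement and the asymptotic equicontinuity of $W_{n,h}$. A diagonal argument gives continuous limits. Since $\alpha(k)\to0$, their increments over disjoint closed intervals are independent, and by continuity so are the increments over adjacent intervals. A continuous process with independent increments which starts at zero is Gaussian. Means and covariances converge by Lemma \ref{ui}. \done

We now pass to the circle $\T=\mathbb R/\Z$, and write $|I|$ for the length of an arc $I$. For an interval $D\subset[1,n]$ define the positive random measure
\[
\nu_D(dx)=\Big|\sum_{j\in D}X_je^{2\pi\mathrm ijx}\Big|^2dx,\qquad\text{so that}\quad\nu_D(\phi)=\sum_{i,j\in D}\hat\phi(i-j)X_iX_j.
\]
A bar denotes centering at the expectation. The density of $E\nu_D$ is at most $M|D|$, and the Fourier coefficients of $\bar\nu_D$ are $S_{|h|}(D)$. With $\sigma_k=n^{-1/2}\bar\nu_{[1,k]}$ we have $Z_n(t,\phi)=\sigma_{[nt]}(\phi)$. The Fej\'er kernel $F_m(u)=\sum_{|h|<m}(1-|h|/m)e^{2\pi\mathrm ihu}$ is a probability density, and $F_m(u)\le\min\{m,1/(4mu^2)\}$ for $|u|\le1/2$.

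\begin{lemma}\label{var}
There is a bounded nondecreasing function $\omega$ on $[0,1]$, depending only on $\alpha$ and $Q$, with $\omega(0+)=0$ and the following property. For every interval $D\subset[1,n]$ whose length $q$ is a power of two, there is a function $g_D\ge0$ such that
\[
\var\,\nu_D(\phi)\le q\int\phi^2g_D\quad\text{for all bounded }\phi,\qquad\int_Ig_D\le\omega(|I|)\quad\text{for all arcs }I.
\]
\end{lemma}

\pf{Lemma \ref{var}} Let $\kappa(i,j,u,v)$ be the joint cumulant of $X_i,X_j,X_u,X_v$. For $R\subset D^4$ put
\[
\mathcal B_R(\phi,\psi)=\sum_{(i,j,u,v)\in R}\hat\phi(i-j)\hat\psi(u-v)\kappa(i,j,u,v).
\]
Let $A=(\hat\phi(i-j))_{i,j\in D}$, and let $\Gamma$ be the covariance matrix of $(X_i)_{i\in D}$. The operator norm of $\Gamma$ is at most $M$, so
\begin{equation}\label{vid}
\var\,\nu_D(\phi)=2\,\mathrm{tr}(A\Gamma A\Gamma)+\mathcal B_{D^4}(\phi,\phi)\le2M^2q\int\phi^2+\mathcal B_{D^4}(\phi,\phi).
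\end{equation}

\step{1: a partition of $D^4$.} For $\ell=1,2,4,\dots,q$, cut $D$ into consecutively numbered blocks of length $\ell$. A cube of side $\ell$ is a product $D_1\times D_2\times D_3\times D_4$ of such blocks. Call it separated if, after the four block numbers are sorted, two neighbours differ by at least two. Its blocks then form a left group and a right group at distance greater than $\ell$.

Partition $D^4$ into the maximal separated cubes and the nonseparated cubes of side one. If $q>1$, each cube of this partition has a nonseparated parent, whose block numbers differ by at most 3. Its own block numbers therefore differ by at most 7. So the partition has at most $8^4q/\ell$ cubes of side $\ell$, and the four indices of any point in such a cube differ by less than $8\ell$.

\step{2: one cube.} We show that each cube $R$ of side $\ell$ in the partition satisfies
\begin{equation}\label{cube}
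|\mathcal B_R(\phi,\psi)|\le K\ell^2\Lambda(\ell-1)\qquad\text{whenever }|\phi|,|\psi|\le1.
\end{equation}
This is clear for $\ell=1$, so let $R$ be separated. Put $x_a=(X_i)_{i\in D_a}$ and $y=\max_a|x_a|$. Since $y^4\le\ell\sum_a\sum_{i\in D_a}X_i^4$, \eqref{quant} holds with $\lambda=4\ell^2$. We have
\[
\Theta:=\sum_R\hat\phi(i-j)\hat\psi(u-v)X_iX_jX_uX_v=\langle A_1x_1,x_2\rangle\langle A_2x_3,x_4\rangle,
\]
where the matrices $A_1,A_2$ have operator norm at most one by Parseval's identity.

Whatever the two groups are, $\Theta=\langle U,V\rangle$ with $U$ multilinear in one group and $V$ in the other. Moreover, the norm of each of $U,V$ is at most the product of the norms of the vectors in its group. Up to symmetry there are three cases:
\[
(U,V)=(A_1x_1,\ \langle A_2x_3,x_4\rangle x_2),\quad(\langle A_1x_1,x_2\rangle,\ \langle A_2x_3,x_4\rangle),\quad(A_1x_1\otimes A_2x_3,\ x_2\otimes x_4).
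\]
Lemma \ref{cov} gives $|\cov(U,V)|\le K\int_0^{\alpha(\ell)}Q_y^4$.

By the definition of the cumulant, $\mathcal B_R(\phi,\psi)=E\Theta-\sum_\pi\Theta_\pi$. Here $\pi$ runs over the three pairings of $\{1,2,3,4\}$, and $\Theta_\pi$ is the expectation of $\Theta$ after one pair of $\pi$ has been replaced by an independent copy. If the groups have sizes one and three, then $\langle EU,EV\rangle=0$. If both have size two, then $\langle EU,EV\rangle=\Theta_\pi$ for the pairing formed by the groups. So $\mathcal B_R(\phi,\psi)$ equals $\cov(U,V)$ minus the terms $\Theta_\pi$ in which some pair $\{a,b\}$ meets both groups.

In such a term, replace the other pair by an independent copy and condition on that copy. Then $\Theta$ is a bilinear form in the centered vectors $x_a,x_b$, and its norm has expectation at most $Ey^2$. Lemma \ref{cov} gives $|\Theta_\pi|\le KEy^2\int_0^{\alpha(\ell)}Q_y^2$. Now \eqref{quant} yields \eqref{cube}.

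\step{3: a dominating density.} Grothendieck's theorem (see Pisier, 2012) states that for every bounded bilinear form $\mathcal B$ on $C(\T)\times C(\T)$ there are probability measures $m_1,m_2$ with $|\mathcal B(\phi,\psi)|\le K_G\|\mathcal B\|\,\|\phi\|_{L^2(m_1)}\|\psi\|_{L^2(m_2)}$, where $K_G$ is absolute. Apply it to $\mathcal B_R$, and let $m_R=(m_1+m_2)/2$.

The kernel $\Pi=2F_{16\ell}-F_{8\ell}$ has Fourier coefficients equal to one for $|h|\le8\ell$. Also $\int|\Pi|\le3$ and $|\Pi|\le40\ell$. For bounded $\phi$, the function $\phi*\Pi$ is continuous and $(\phi*\Pi)^2\le3\,\phi^2*|\Pi|$. Hence
\[
|\mathcal B_R(\phi,\phi)|=|\mathcal B_R(\phi*\Pi,\phi*\Pi)|\le\int\phi^2g_R,\qquad g_R=K\ell^2\Lambda(\ell-1)\,|\Pi|*m_R.
\]
By \eqref{vid} and the count in Step 1, the lemma holds with
\[
g_D=2M^2+\frac1q\sum_Rg_R,\qquad\omega(\delta)=K\sum_{\ell=1,2,4,\dots}\ell\Lambda(\ell-1)\min(1,\ell\delta).
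\]
Since $\Lambda$ is nonincreasing, \eqref{A} gives $\sum_{\ell=1,2,4,\dots}\ell\Lambda(\ell-1)<\infty$. So $\omega$ is bounded and $\omega(0+)=0$. \done

For a signed measure $\sigma$ on $\T$ with a density, let $[\sigma]_\infty=\sup_I|\sigma(I)|$ over all arcs, $\T$ included. Let $[\sigma]_s=\sup(\sum_l|\sigma(I_l)|^s)^{1/s}$ over all finite families of disjoint arcs. These norms are invariant under rotations, so convolution with $F_m$ does not increase them. Also
\begin{equation}\label{interp}
[\sigma]_s\le[\sigma]_{s'}^{s'/s}\,[\sigma]_\infty^{1-s'/s}\qquad(1\le s'<s).
\end{equation}
The next lemma is Esseen's smoothing inequality on the circle.

\begin{lemma}\label{smooth}
If $\sigma$ has a density bounded below by $-c$, where $c\ge0$, then $[\sigma]_\infty\le2[\sigma*F_m]_\infty+8c/m$ for every $m\ge1$.
\end{lemma}

\pf{Lemma \ref{smooth}} Let $\Delta=[\sigma]_\infty$ and $\eta=2/m$. The kernel $F_m$ gives mass at least $3/4$ to $\{|u|\le\eta\}$. Choose an arc $I$ with $|\sigma(I)|=\Delta$.

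If $\sigma(I)=\Delta$, extend $I$ by $\eta$ at both ends to an arc $J$, taking $J=\T$ if the ends meet. Then $\sigma(J+u)\ge\Delta-2\eta c$ for $|u|\le\eta$, and $\sigma(J+u)\ge-\Delta$ for all $u$. So $(\sigma*F_m)(J)\ge\Delta/2-2\eta c$.

If $\sigma(I)=-\Delta$, shorten $I$ by $\eta$ at both ends, possibly to the empty set. The same reasoning gives $(\sigma*F_m)(J)\le-\Delta/2+2\eta c$. \done

\begin{lemma}\label{max}
Let $s\ge2$, and let $\eta_1,\dots,\eta_N$ be random vectors in $\mathbb R^d$ with $|\eta_j|_\infty\le a$ and $|\eta_j|\le w$. Suppose that for each $j$ the mixing coefficient between $\sigma\{\eta_1,\dots,\eta_{j-1}\}$ and $\sigma\{\eta_j\}$ is at most $\alpha$. Put $a'=\max_i\sum_j(|E\eta_{ji}|+E\eta_{ji}^2/a)$. Then, for $x>0$,
\[
xP\Big(\max_{J\le N}\Big|\sum_{j\le J}\eta_j\Big|_s>x\Big)\le K\{d^{1/s}(a+a')+N\alpha w\},
\]
where $K$ depends only on $s$.
\end{lemma}

\pf{Lemma \ref{max}} For $z\in[a,\infty)^d$, the gradient of $|\cdot|_s$ at $z$ has coordinates $v_i=(z_i/|z|_s)^{s-1}$, and $|v|\le|v|_{s/(s-1)}=1$. If $|\Delta|_\infty\le a$, Taylor's formula gives $(z_i+\Delta_i)^s\le z_i^s+sz_i^{s-1}(\Delta_i+K_0\Delta_i^2/a)$ with $K_0=K_0(s)$. By concavity of the $s$th root,
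\begin{equation}\label{taylor}
|z+\Delta|_s\le|z|_s+\sum_iv_i(\Delta_i+K_0\Delta_i^2/a).
\end{equation}
Let $f(u)=(a^2+u^2)^{1/2}$, applied to vectors coordinatewise. Note that $|f'|\le1$ and $0\le f''\le1/a$. With $K_1=K_0+1$ and $S_j=\eta_1+\dots+\eta_j$, put
\[
r_{ji}=|E\eta_{ji}|+K_1E\eta_{ji}^2/a,\qquad\Psi_j=\Big|f(S_j)+\sum_{l>j}r_l\Big|_s.
\]
Apply \eqref{taylor} with $z=f(S_{j-1})+\sum_{l>j}r_l$ and $\Delta=f(S_j)-f(S_{j-1})$. By convexity, $\Psi_{j-1}=|z+r_j|_s\ge|z|_s+\langle v,r_j\rangle$. Therefore
\[
\Psi_j-\Psi_{j-1}\le\sum_iv_if'(S_{j-1,i})(\eta_{ji}-E\eta_{ji})+K_1\sum_iv_i(\eta_{ji}^2-E\eta_{ji}^2)/a.
\]
Let $\tau$ be the first $j$ with $|S_j|_s>x$, or $N$ if there is none. Multiply by $1\{\tau\ge j\}$ and take expectations. Each of the two sums gives the covariance of a function of $\eta_1,\dots,\eta_{j-1}$, of Euclidean norm at most one, with a function of $\eta_j$, of Euclidean norm at most $w$. By Lemma \ref{cov} and summation over $j$,
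\[
E\Psi_\tau\le\Psi_0+KN\alpha w\le d^{1/s}(a+K_1a')+KN\alpha w.
\]
Since $\Psi_\tau\ge|S_\tau|_s$, the lemma follows. \done

Fix $B\ge1$. Let $q=q_n$ be the power of two in $[B\sqrt n,2B\sqrt n)$, and put
\[
\theta_k=\sigma_k*F_q,\qquad\osc_n(\delta)=\max_{k\le n}\sup_{|I|\le\delta}|\theta_k(I)|.
\]

\begin{lemma}\label{low}
For every $s>2$, $\max_{k\le n}[\theta_k]_s=O_P(1)$. For every $\varepsilon>0$,
\[
\lim_{\delta\to0}\limsup_{n\to\infty}P(\osc_n(\delta)>\varepsilon)=0.
\]
\end{lemma}

\pf{Lemma \ref{low}} Here $K$ may also depend on $B$. There are four steps.

\step{1: reduction to blocks.} Let $\Omega_n=n^{-1/2}\max_{|D|\le q}[\bar\nu_D]_\infty$. For fixed $m$ and $|D|\le q$, Lemma \ref{smooth} gives
\[
[\bar\nu_D]_\infty\le2\sum_{|h|<m}|S_{|h|}(D)|+8Mq/m.
\]
By Lemma \ref{fin}, $\Omega_n\le o_P(1)+16BM/m$. Since $m$ is arbitrary, $\Omega_n\to0$ in probability.

Let $D_u=\{u+1,\dots,u+q\}$. Two indices at distance $h$ lie together in $(q-h)_+$ of these windows. Hence $\nu_{[1,k]}*F_q=q^{-1}\sum_{u\in\Z}\nu_{D_u\cap[1,k]}$. Put $J(k)=([k/q]-1)_+$, $N=J(n)$ and
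\[
\mu_j=\frac1{q\sqrt n}\sum_{u=(j-1)q}^{jq-1}\nu_{D_u}\qquad(1\le j\le N).
\]
Then $\theta_k=\sum_{j\le J(k)}\bar\mu_j+\bar\tau_k$, where $q\sqrt n\,\tau_k$ is a sum of at most $3q$ measures $\nu_D$ with $|D|\le q$. Therefore
\[
[\bar\tau_k]_\infty\le3\Omega_n,\qquad[\bar\tau_k]_s\le\tau_k(\T)+E\tau_k(\T)\le3\Omega_n+12BM.
\]
So it is enough to prove both statements for the measures $\Sigma_J=\sum_{j\le J}\bar\mu_j$, $J\le N$.

Each $\mu_j$ is positive, with $[\bar\mu_j]_\infty\le\Omega_n$ and $E\mu_j(I)\le2BM|I|$. It depends only on the $X_i$ with $(j-1)q<i<(j+1)q$. Along a residue class of $j$ modulo 3, the mixing coefficient between $\mu_j$ and its predecessors is thus at most $\alpha(q)$. Moreover $N\alpha(q)\le q\alpha(q)\le K$. By Jensen's inequality and Lemma \ref{var},
\begin{equation}\label{rho}
\sum_{j\le N}E\bar\mu_j(I)^2\le\rho(I):=|I|+\frac1n\sum_{u=0}^{Nq-1}\int_Ig_{D_u}\le|I|+\omega(|I|).
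\end{equation}

\step{2: truncation.} Let $\Pa_r$ be the partition of $[0,1)$ into $2^r$ half-open intervals, called cells, of equal $\rho$-measure. These partitions are nonrandom and nested. Since $1\le\rho(\T)\le K$, the lengths of the cells of $\Pa_r$ lie between some $\delta_r>0$, free of $n$, and $K2^{-r}$. Put $a_r=2^{-r/2}$. Take $r_0\ge1$ so large that $E\mu_j(I)\le a_r/2$ for all $n$, $j$, $r\ge r_0$ and $I\in\Pa_r$.

For such a cell $I$, let $\chi_j(I)$ be the indicator of the event that $\mu_j(\T)\le2BM+1$ and that
\[
\mu_j(I')\le a_{r'}\qquad\text{whenever }r_0\le r'\le r\text{ and }I\subset I'\in\Pa_{r'}.
\]
Chebyshev's inequality and \eqref{rho} give
\begin{equation}\label{bad}
\sum_jP(\chi_j(I)=0)\le\rho(\T)\Big(1+\sum_{r'=r_0}^r4\cdot2^{-r'}a_{r'}^{-2}\Big)\le Kr.
\end{equation}
For $r>r_0$ and $I\in\Pa_r$, with parent $I^+\in\Pa_{r-1}$, define
\[
\xi_j(I)=\chi_j(I^+)\bar\mu_j(I),\qquad\zeta_j(I)=\{\chi_j(I^+)-\chi_j(I)\}\mu_j(I).
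\]
If $\chi_j(I^+)\ne\chi_j(I)$, then $a_r<\mu_j(I)\le a_{r-1}$, and hence $\mu_j(I)\le2\bar\mu_j(I)$.

\step{3: one level.} Let $\eta_j$ be either of the vectors $(\xi_j(I))_{I\in\Pa_r}$ and $(\zeta_j(I))_{I\in\Pa_r}$. Then $|\eta_j|_\infty\le a_{r-1}$ and $|\eta_j|_1\le4BM+1$, so $|\eta_j|\le K2^{-r/4}$. By \eqref{rho}, $\sum_jE\eta_j(I)^2\le Ka_r^2$.

It remains to bound the means. Since $0\le\zeta_j(I)\le\zeta_j(I)^2/a_r$, we have $\sum_jE\zeta_j(I)\le Ka_r$. Next, $E\xi_j(I)=-E\{(1-\chi_j(I^+))\bar\mu_j(I)\}$. So \eqref{rho}, \eqref{bad} and the Cauchy--Schwarz inequality give $\sum_j|E\xi_j(I)|\le K\sqrt r\,a_r$.

Lemma \ref{max}, applied to each residue class modulo 3, now yields
\[
xP\Big(\max_J\Big|\sum_{j\le J}\eta_j\Big|_s>x\Big)\le K\big(\sqrt r\,2^{r/s-r/2}+2^{-r/4}\big)\le K2^{-2cr}
\]
for some $c=c(s)>0$. Take $x=2^{-cr}$ and sum over $r>r_0$. We obtain an event $\mathcal E$, of probability at least $1-K2^{-cr_0}-o(1)$, on which $\Omega_n\le a_{r_0}/2$ and
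\begin{equation}\label{level}
\max_J\Big|\sum_{j\le J}\eta_j\Big|_s\le2^{-cr}\qquad\text{for all }r>r_0\text{ and both choices of }\eta_j.
\end{equation}

\step{4: chaining.} We work on $\mathcal E$, where $\chi_j(I)=1$ for all $j$ and all $I\in\Pa_{r_0}$. For $x\in[0,1)$ let $I_r$ be the cell of $\Pa_r$ containing $x$, and let $x_r$ be its left endpoint. Fix $J$ and put $G(x)=\Sigma_J([x_{r_0},x])$. Since $\bar\mu_j([x_r,x])\to0$ as $r\to\infty$, telescoping $\chi_j(I_r)\bar\mu_j([x_r,x])$ gives $G=\sum_{r>r_0}G_r$, where
\[
G_r(x)=\sum_{j\le J}\chi_j(I_{r-1})\bar\mu_j([x_{r-1},x_r))+\sum_{j\le J}\{\chi_j(I_{r-1})-\chi_j(I_r)\}\bar\mu_j([x_r,x]).
\]
On a cell $I\in\Pa_r$ the first sum is constant. It is zero if $I$ is the left child of its parent, and otherwise it is $\sum_{j\le J}\xi_j(I')$, where $I'$ is the sibling of $I$. The supremum norm and the total variation of the second sum on $I$ are at most $2\sum_{j\le J}\zeta_j(I)$. By \eqref{level}, the supremum norm and the total variation of $G_r$ on $I$ are thus at most a number $e(I)$, where $|e|_s\le3\cdot2^{-cr}$.

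Consider the increments of $G_r$ along an increasing sequence of points. Those within a cell $I$ contribute at most $e(I)^s$ to the sum of $s$th powers. An increment between different cells $I,I'$ is at most $e(I)+e(I')$, and each cell occurs in at most two of these. So the $s$-variation norm of $G_r$ is at most $3|e|_s$. Summing over $r$, the supremum norm and the $s$-variation norm of $G$ are at most $K2^{-cr_0}$.

An arc of length at most $\delta_{r_0}$ lies in the closure of two adjacent cells, so its $\Sigma_J$-measure is at most $4\sup|G|$ in absolute value. Also, $\Sigma_J([0,x])-G(x)$ is a step function of total variation at most $2^{r_0}\sup|G|$. Hence, on $\mathcal E$,
\[
\max_J\sup_{|I|\le\delta_{r_0}}|\Sigma_J(I)|\le K2^{-cr_0},\qquad\max_J[\Sigma_J]_s\le K2^{r_0}.
\]
The constants do not depend on $r_0$, which can be taken arbitrarily large. Both statements follow. \done

\begin{lemma}\label{high}
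For every $s>2$, $\max_{k\le n}[\sigma_k-\theta_k]_s=O_P(1)$.
\end{lemma}

\pf{Lemma \ref{high}} The $h$th Fourier coefficient of every $\sigma_k$ is bounded by $z_h=n^{-1/2}S_{|h|}^*([1,n])$, and $Ez_h^2\le K$ by Lemma \ref{ui}. For $H\ge1$ put $\Xi_H^2=\sum_{h\in\Z}z_h^2H/\max(|h|,H)^2$, so that $E\Xi_H^2\le K$. For a Lipschitz function $\psi$ on $\T$, Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{sob}
|\sigma_k(\psi)|\le\Xi_H\big(H\|\psi\|_2^2+H^{-1}\|\psi'\|_2^2\big)^{1/2},
\end{equation}
with norms taken in $L^2(\T)$.

Let $\phi=\sum_{l=1}^m\pm1_{I_l}$, where the arcs are disjoint, and let $d(x)$ be the distance from $x$ to the set of their endpoints. Let $\phi_H$ be the centered moving average of $\phi$ over a window of length $1/H$, and let $\psi_H=4(1-Hd)_+$. Then $|\phi-\phi_H|\le\psi_H$. The functions $\psi_H$ and $\phi_{2H}-\phi_H$ are bounded by 4, have Lipschitz constant at most $6H$, and vanish outside a set of length $4m/H$. So \eqref{sob} gives
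\begin{equation}\label{h1}
|\sigma_k(\psi_H)|+|\sigma_k(\phi_{2H}-\phi_H)|\le K\sqrt m\,\Xi_H.
\end{equation}

Next, $\|\phi-\phi(\cdot-u)\|_2^2\le4m|u|$ and $\int|u|^{1/2}F_q(u)\,du\le Kq^{-1/2}$. Hence $\|\phi-\phi*F_q\|_2^2\le Km/q$. Comparing Fourier coefficients, $\|(\phi*F_q)'\|_2\le2\pi q\|\phi-\phi*F_q\|_2$. We also have $\|\phi-\phi_q\|_2^2\le Km/q$ and $\|\phi_q'\|_2^2\le Kmq$. By \eqref{sob},
\begin{equation}\label{h2}
|\sigma_k(\phi_q-\phi*F_q)|\le K\sqrt m\,\Xi_q.
\end{equation}

Finally take $H=2^iq$, where $m\le2^i<2m$. The density of $\sigma_k$ is at least $-M\sqrt n$, and $H\ge m\sqrt n$. Therefore
\begin{equation}\label{h3}
|\sigma_k(\phi-\phi_H)|\le\sigma_k(\psi_H)+2M\sqrt n\int\psi_H\le K\sqrt m\,\Xi_H+K.
\end{equation}

Let $\Xi=1+\sum_{i\ge0}(i+1)^{-2}\Xi_{2^iq}$, so that $E\Xi\le K$. Adding \eqref{h2}, \eqref{h3} and the bounds \eqref{h1} for the intermediate scales, and choosing the signs in $\phi$, we get
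\[
\sum_{l=1}^m|(\sigma_k-\theta_k)(I_l)|\le K\sqrt m\,(1+\log m)^2\,\Xi.
\]
This holds simultaneously for all $k$, $m$ and disjoint arcs. In any family of disjoint arcs, the $m$th largest value of $|(\sigma_k-\theta_k)(I)|$ is thus at most $Km^{-1/2}(1+\log m)^2\Xi$. As $s>2$, it follows that $\max_k[\sigma_k-\theta_k]_s\le K\Xi$. \done

\pf{Theorem 1} We first approximate $Z_n$ by
\[
Z_n^m(t,\phi)=(\sigma_{[nt]}*F_m)(\phi)=\sum_{|h|<m}\Big(1-\frac{|h|}m\Big)\hat\phi(h)W_{n,|h|}(t).
\]

\step{1: uniformity over arcs.} Let $\epsilon_m=\int_{-1/2}^{1/2}|u|F_m(u)\,du$, which tends to zero. For every arc $I$,
\[
|\theta_k(I+u)-\theta_k(I)|\le2(1+|u|/\epsilon_m)\,\osc_n(\epsilon_m).
\]
Hence $[\theta_k-\theta_k*F_m]_\infty\le4\,\osc_n(\epsilon_m)$. The density of $\sigma_k-\sigma_k*F_m$ is at least $-M\sqrt n-\sum_{|h|<m}z_h$, with $z_h$ as in the last proof. For fixed $m$, Lemma \ref{smooth} with the kernel $F_q$ gives
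\[
\max_k[\sigma_k-\sigma_k*F_m]_\infty\le8\,\osc_n(\epsilon_m)+8M/B+o_P(1).
\]
The left side does not depend on $B$. Taking $B$ large and using Lemma \ref{low}, we find
\begin{equation}\label{sup}
\lim_{m\to\infty}\limsup_{n\to\infty}P\Big(\max_k[\sigma_k-\sigma_k*F_m]_\infty>\varepsilon\Big)=0\qquad(\varepsilon>0).
\end{equation}

\step{2: uniformity over $\V_p$.} Since $p<2$, we can choose $s>s'>2$ with $1/p+1/s>1$. By Lemmas \ref{low} and \ref{high},
\[
\max_k[\sigma_k-\sigma_k*F_m]_{s'}\le2\max_k[\sigma_k]_{s'}=O_P(1),
\]
uniformly in $m$. By \eqref{interp}, relation \eqref{sup} holds with $[\cdot]_s$ in place of $[\cdot]_\infty$.

For $1/p+1/s>1$ and continuous $G$, the inequality of Young (1936) bounds $|\int_0^1(\phi-\phi(0))\,dG|$ by a constant times the product of the $p$-variation norm of $\phi$ and the $s$-variation norm of $G$. For $\sigma$ with a density, this gives
\begin{equation}\label{young}
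\sup_{\phi\in\V_p}|\sigma(\phi)|\le K[\sigma]_s.
\end{equation}
Writing $\|\cdot\|$ for the norm of $\ell^\infty([0,1]\times\V_p)$, we conclude that
\begin{equation}\label{approx}
\lim_{m\to\infty}\limsup_{n\to\infty}P(\|Z_n-Z_n^m\|>\varepsilon)=0\qquad(\varepsilon>0).
\end{equation}

\step{3: parts (a) and (b).} Take a subsequence as in Lemma \ref{fin}, and define $Z^m$ by \eqref{Zm}. All the processes $Z_n$, $Z_n^m$ and $Z^m$ take values in one separable closed subspace, so no question of measurability arises. Along the subsequence, $(Z_n^m,Z_n^{m'})\Rightarrow(Z^m,Z^{m'})$. By \eqref{approx} and the portmanteau theorem, $(Z^m)$ is Cauchy in probability. Its limit $Z$ is tight, centered, Gaussian and continuous in $t$, and it has independent increments. By \eqref{approx} and Theorem 3.2 of Billingsley (1999), $Z_n\Rightarrow Z$ along the subsequence. This proves (a).

If the limits $c_{hl}(t)$ exist, they determine the law of $(W_h)_{h\ge0}$, and hence that of $Z$. So the whole sequence converges. Conversely, each cosine is a multiple of an element of $\V_p$. If $Z_n$ converges, so does $(W_{n,h}(t),W_{n,l}(t))$, and the covariances converge by Lemma \ref{ui}. This proves (b).

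\step{4: part (c).} For $h\ne0$ the measure $\sigma(dx)=\cos(2\pi hx)\,dx$ has $[\sigma]_1\le1$ and $[\sigma]_\infty\le1/|h|$. By \eqref{interp} and \eqref{young}, $|\hat\phi(h)|\le K|h|^{1/s-1}$ on $\V_p$. Therefore
\begin{equation}\label{bias}
|\hat\phi(h)|\min(|h|,n)\le Kn^{1/s}=o(\sqrt n)\qquad(\phi\in\V_p,\ h\in\Z).
\end{equation}
Under covariance stationarity, $k|E\hat\gamma_k(h)-\gamma(h)|\le\min(|h|,n)|\gamma(h)|$ and $\sum_h|\gamma(h)|<\infty$. So the change of centering is uniformly negligible. Under fourth order stationarity, $\cov(X_iX_{i+h},X_jX_{j+l})$ depends on $i,j$ only through $j-i$. It is summable in $j-i$ by Lemma \ref{cov} and \eqref{quant}. Hence $c_{hl}(t)$ exists and equals $t$ times the sum. \done

In particular we recover Theorem 1 of Azizzadeh and Rezakhah (2012), with (A) in place of \eqref{old}. As noted in the introduction, this finite-lag case is essentially known.

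\begin{corollary}
Let a covariance stationary sequence satisfy (A). Suppose that the matrix $C=[c_{hl}]_{h,l=0}^L$ of the limits $c_{hl}=\lim n\,\cov(\hat\gamma_n(h),\hat\gamma_n(l))$ exists and is nonsingular. Then
\[
\Big|\frac{[nt]}{\sqrt n}\,C^{-1/2}\big(\hat\gamma_{[nt]}(h)-\hat\gamma_n(h)\big)_{h=0}^L\Big|^2\Rightarrow\sum_{j=0}^L(W_j^0(t))^2,
\]
where the $W_j^0$ are independent Brownian bridges.
\end{corollary}

Indeed, in every subsequential limit $(W_0,\dots,W_L)$ is a Brownian motion with covariance matrix $C$.

\subsection{CUSUM test statistic}

Let $\Phi\subset\V_p$, with $p<2$, be any class that contains the indicators $1_{[0,\lambda]}$, $0\le\lambda\le1$. Define
\[
T_n=\max_{k\le n}\ \sup_{\phi\in\Phi}\ \frac k{\sqrt n}\Big|\sum_{h\in\Z}\hat\phi(h)\big(\hat\gamma_k(h)-\hat\gamma_n(h)\big)\Big|.
\]
No maximal lag has to be chosen. If $\Phi$ consists of the indicators, the weights are $\lambda$ at lag zero and $\sin(2\pi h\lambda)/(2\pi h)$ at lag $h\ne0$. This is a statistic of the type introduced by Picard (1985). For a fourth order stationary sequence satisfying (A), Theorem 1 gives
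\begin{equation}\label{T}
T_n\Rightarrow T:=\sup_{0\le t\le1}\ \sup_{\phi\in\Phi}|Z(t,\phi)-tZ(1,\phi)|.
\end{equation}

Theorem 1 also applies under the following alternative, denoted by $H_1$. The array satisfies (A), with $EX_iX_j=\gamma_1(i-j)$ for $i,j\le k^*$ and $EX_iX_j=\gamma_2(i-j)$ for $i,j>k^*$. The change point $k^*$ and the functions $\gamma_1,\gamma_2$ may depend on $n$, provided that $\sum_h(|\gamma_1(h)|+|\gamma_2(h)|)$ stays bounded.

Under $H_1$, the number $kE\hat\gamma_k(h)$ differs from $(k\wedge k^*)\gamma_1(h)+(k-k^*)_+\gamma_2(h)$ by at most
\[
\min(|h|,n)\{|\gamma_1(h)|+|\gamma_2(h)|+K\Lambda(|h|)\}.
\]
So \eqref{bias} and Theorem 1(a) give
\begin{equation}\label{alt}
T_n=\Delta_n+O_P(1),\qquad\Delta_n=\frac{k^*(n-k^*)}{n^{3/2}}\sup_{\phi\in\Phi}\Big|\sum_h\hat\phi(h)(\gamma_1(h)-\gamma_2(h))\Big|.
\end{equation}
The spectral distribution function determines the autocovariances. Hence, for any fixed $\gamma_1\ne\gamma_2$, we have $\Delta_n\to\infty$ as soon as $\min(k^*,n-k^*)/\sqrt n\to\infty$.

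\medskip\noindent\textbf{Example:} Let the $\varepsilon_i$ be independent standard normal variables, and let $d>L$ and $\vartheta\ne0$. Put $X_i=\varepsilon_i+\vartheta\varepsilon_{i-d}$ for $i\le n/2$, and $X_i=\varepsilon_i-\vartheta\varepsilon_{i-d}$ afterwards. The autocovariances at lags $0,\dots,L$ do not change, and their CUSUM process stays bounded in probability. For the class of indicators, $\Delta_n\sim|\vartheta|\sqrt n/(2\pi d)$, so $T_n$ diverges.

\subsection{Consistent estimation of the null distribution}

The law of $T$ depends on the unknown $c_{hl}$. We estimate it by subsampling (Politis and Romano, 1994). This method was applied to the spectral process by Politis et al.\ (1999), and to change point tests by Dedecker et al.\ (2026), among others.

Let $b=b_n\to\infty$ with $b/n\to0$. Let $T_{b,i}$ be the statistic computed from $X_{i+1},\dots,X_{i+b}$, and put
\[
\hat p_n=\frac1{n-b+1}\sum_{i=0}^{n-b}1\{T_{b,i}\ge T_n\}.
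\]
The test rejects when $\hat p_n$ is at most the nominal level. It needs no moments beyond those in (A).

\begin{theorem}
\begin{itemize}
\item[(a)] If a fourth order stationary sequence satisfies (A) and $c_{hh}>0$ for some $h$, then $\hat p_n$ converges in distribution to the uniform law on $[0,1]$.
\item[(b)] Under $H_1$, if $\Delta_n\to\infty$, then $\hat p_n\to0$ in probability.
\end{itemize}
\end{theorem}

\pf{Theorem 2} For any choice of indices $i_n$, the windows $X_{i_n+1},\dots,X_{i_n+b}$ form an array which satisfies (A) and whose row lengths tend to infinity. So Theorem 1 applies to them.

(a) Integration by parts gives $|\sigma(\cos2\pi h\cdot)|\le(1+4h)\sup_\lambda|\sigma([0,\lambda])|$. Hence $(1+4h)T\ge\sup_t|W_h(t)-tW_h(1)|>0$ almost surely. Thus $T$ is the norm of a nonzero centered Gaussian element of a separable Banach space, and such a norm has a continuous distribution function (Tsirelson, 1975). Call this function $G$.

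By the first paragraph, $\max_i|P(T_{b,i}\le x)-G(x)|\to0$ for every $x$. The empirical distribution function of the $T_{b,i}$ has variance at most $K(b+\sum_k\alpha(k))/(n-b+1)$ at each point. It therefore converges to $G$ in probability, and the convergence is uniform since $G$ is continuous. So $\hat p_n=1-G(T_n)+o_P(1)$, and \eqref{T} gives the assertion.

(b) At most $b$ windows contain observations from both regimes. On the other windows, the variables $T_{b,i}$ are bounded in probability uniformly in $i$, by Theorem 1(a) and \eqref{bias}. For every $x$,
\[
E\hat p_n\le P(T_n<x)+\frac b{n-b+1}+\max_iP(T_{b,i}\ge x),
\]
where the maximum is over these other windows. Let $n\to\infty$, using \eqref{alt}, and then let $x\to\infty$. \done

\section{Optimality of the conditions}

Let $a>1$ and $\int_0^1u^{-1/a}Q^4(u)\,du<\infty$. By Fubini's theorem, (A) then holds for every centered sequence with $Q_{X_i}\le Q$ and $\alpha_X(k)=O(k^{-a})$. The first part of the next theorem is the converse. It is a direct consequence of an example of Doukhan et al.\ (1994).

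\begin{theorem}
\begin{itemize}
\item[(a)] Let $a>1$, and let $Q$ be a quantile function with $\int_0^1Q^2<\infty$ and $\int_0^1u^{-1/a}Q^4(u)\,du=\infty$. There is a strictly stationary, centered and uncorrelated sequence with $Q_{X_i}=Q$ and $\alpha_X(k)=O(k^{-a})$ for which $\sqrt n(\hat\gamma_n(0)-\gamma(0))$ does not converge to a normal law.
\item[(b)] For $p=2$, Theorem 1(a) fails for independent standard normal variables.
\end{itemize}
\end{theorem}

\pf{Theorem 3} (a) Let $(U_i)$ be the stationary Markov chain on $(0,1]$ which stays at $u$ with probability $1-u^{1/a}$, and otherwise moves to an independent point with density $(1+1/a)v^{1/a}$. Its marginal law is uniform. By Theorem 5 of Doukhan et al.\ (1994), see also Rio (2017, Chapter 9), its mixing coefficients are $O(k^{-a})$. By the same theorem, $n^{-1/2}\sum_{i\le n}(f(U_i)-Ef(U_i))$ does not converge to a normal law if $f$ is integrable and $\int_0^1u^{-1/a}f^2(u)\,du=\infty$.

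Take $X_i=\varepsilon_iQ(U_i)$, where the $\varepsilon_i$ are independent symmetric signs, independent of the chain. This does not increase the mixing coefficients, and $X_i^2=f(U_i)$ with $f=Q^2$.

(b) Suppose that a subsequence of $Z_n(1,\cdot)$ has a tight Gaussian limit $Z$ in $\ell^\infty(\V_2)$. Here $c_{00}=2$, $c_{hh}=1$ for $h\ge1$, and $c_{hl}=0$ for $h\ne l$. By Theorem 1 with $p=1$, the limiting covariance for step functions $\phi,\psi$ supported in $[0,1/2]$ is $2\sum_h\hat\phi(h)\hat\psi(h)=\int\phi\psi$.

Cut $[0,1/2)$ into equal intervals $I_1,\dots,I_m$. The functions $\phi=(2\sqrt m)^{-1}\sum_l\pm1_{I_l}$ belong to $\V_2$, and $\var\,Z(\phi)=1/(8m)\to0$. By the law of large numbers, the maximum of $Z(\phi)$ over the signs tends to $1/(2\sqrt\pi)$ in probability. But a tight Gaussian process has paths which are uniformly continuous for its standard deviation semimetric (van der Vaart and Wellner, 1996, Example 1.5.10). This is a contradiction. \done

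The same chain shows that Theorem 1 covers processes excluded by cumulant conditions. Let $1<a<2$ and $X_i=U_i-1/2$. This sequence is bounded, so it satisfies (A), and even \eqref{old} for large $\delta$. With probability at least $cn^{-a}$, for some $c>0$, the chain starts below $n^{-a}$ and does not move for $n$ steps. Hence $E(X_1+\dots+X_n)^4$ is at least of order $n^{4-a}$. If the fourth cumulants were summable, this moment would be $O(n^2)$.

\section{Conclusion}

The sharp condition for the central limit theorem for a single sample autocovariance of a strong mixing sequence already gives the functional limit theorem for all of them together. The convergence is uniform in time and over weights of bounded $p$-variation exactly when $p<2$, and it does not require stationarity. The resulting CUSUM test has the correct asymptotic level under the same condition, and it detects a change at any lag. All the results are asymptotic; the choice of $b$ and the behaviour of the test in small samples are not studied here.

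\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\small
\item Azizzadeh, F. and Rezakhah, S. (2012). The CUSUM test for detecting structural changes in strong mixing processes. arXiv:1203.0097.
\item Bardet, J.-M., Doukhan, P. and Le\'on, J. R. (2008). Uniform limit theorems for the integrated periodogram of weakly dependent time series and their applications to Whittle's estimate. \emph{J. Time Ser. Anal.} 29.
\item Berkes, I., Gombay, E. and Horv\'ath, L. (2009). Testing for changes in the covariance structure of linear processes. \emph{J. Statist. Plann. Inference} 139.
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item Brillinger, D. R. (1969). Asymptotic properties of spectral estimates of second order. \emph{Biometrika} 56.
\item Dahlhaus, R. (1985). Asymptotic normality of spectral estimates. \emph{J. Multivariate Anal.} 16.
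\item Dahlhaus, R. (1988). Empirical spectral processes and their applications to time series analysis. \emph{Stochastic Process. Appl.} 30.
\item Dahlhaus, R. and Polonik, W. (2009). Empirical spectral processes for locally stationary time series. \emph{Bernoulli} 15.
\item Dedecker, J., Kroll, M., Merlev\`ede, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.
\item Dedecker, J. and Rio, E. (2000). On the functional central limit theorem for stationary processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36.
\item Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10.
\item Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30.
\item Dudley, R. M. (1992). Fr\'echet differentiability, $p$-variation and uniform Donsker classes. \emph{Ann. Probab.} 20.
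\item Giraitis, L. and Leipus, R. (1992). Testing and estimating in the change-point problem of the spectral function. \emph{Lithuanian Math. J.} 32.
\item Grenander, U. and Rosenblatt, M. (1953). Statistical spectral analysis of time series arising from stationary stochastic processes. \emph{Ann. Math. Statist.} 24.
\item Herrndorf, N. (1985). A functional central limit theorem for strongly mixing sequences of random variables. \emph{Z. Wahrsch. Verw. Gebiete} 69.
\item Incl\'an, C. and Tiao, G. C. (1994). Use of cumulative sums of squares for retrospective detection of changes of variance. \emph{J. Amer. Statist. Assoc.} 89.
\item Merlev\`ede, F. and Peligrad, M. (2020). Functional CLT for nonstationary strongly mixing processes. \emph{Statist. Probab. Lett.} 156.
\item Merlev\`ede, F., Peligrad, M. and Utev, S. (1997). Sharp conditions for the CLT of linear processes in a Hilbert space. \emph{J. Theoret. Probab.} 10.
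\item Mikosch, T. and Norvai\v{s}a, R. (1997). Uniform convergence of the empirical spectral distribution function. \emph{Stochastic Process. Appl.} 70.
\item Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika} 41.
\item Picard, D. (1985). Testing and estimating change-points in time series. \emph{Adv. in Appl. Probab.} 17.
\item Pisier, G. (2012). Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49.
\item Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22.
\item Politis, D. N., Romano, J. P. and Wolf, M. (1999). Weak convergence of dependent empirical measures with application to subsampling in function spaces. \emph{J. Statist. Plann. Inference} 79.
\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.} 15.
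\item Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. \emph{Theory Probab. Appl.} 20.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Yaskov, P. (2015). Variance inequalities for quadratic forms with applications. arXiv:1511.02723.
\item Young, L. C. (1936). An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67.
\end{list}

\end{document}
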